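# Sharp Time-Scale Thresholds for Bilevel Penalty Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-loop gradient flow of the lifted bilevel penalty, in which two auxiliary variables with speeds $\delta$ and $\eta$ track two inner solutions. Lee, Kwon and Kwon proved an $O(1/T)$ stationarity rate under thresholds that force $\eta>C_z^2$, where $C_z$ bounds the sensitivity of the lower-level solution. Under their hypotheses, we show that $\eta\ge C_z^2$ is necessary and sufficient, and we find the optimal constant in the rate. Under the further regularity that they use to pass to the true bilevel objective, this barrier disappears, and stability is governed by the mismatch $1/\eta-1/\delta$. For equal speeds, the threshold falls to $\tau_*/\lambda$, where $\lambda$ is the penalty and $\tau_*$ is explicit and asymptotically exact. For smooth problems, large penalties and warm starts, the rate holds if and only if $1/\eta-1/\delta<1/C_z^2$. Necessity is proved by constructing periodic orbits. Finally, we identify the large-penalty limit as a preconditioned hyper-gradient flow, whose preconditioner is the identity when the two speeds agree.

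## 1 Introduction

Hyperparameter selection, data reweighting and meta-learning lead to the bilevel problem

$$\min_{x\in\mathbb R^{d_x}}F(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).$$

First-order methods [2] replace $F$ by the penalized value

$$\Phi(x):=\mathcal L_\lambda^*(x)=\min_y\max_z E_\lambda(x,y,z),\qquad E_\lambda:=f(x,y)+\lambda\bigl(g(x,y)-g(x,z)\bigr).$$

Their continuous-time model is

$$\dot x=-\nabla_xE_\lambda,\qquad \dot y=-\delta\nabla_yE_\lambda,\qquad \dot z=\eta\nabla_zE_\lambda. \tag{1}$$

Let $g(x,\cdot)$ be $\mu$-strongly convex, let $\nabla_xg$ be $L_{gx}$-Lipschitz in $y$, and put $C_z=L_{gx}/\mu$. The main theorem of Lee, Kwon and Kwon [1, Theorem 4.3] bounds the time average of $\|\nabla\Phi(x(t))\|^2$ by $O(1/T)$ when $\delta\ge\delta_0$ and $\eta\ge\eta_0$. Their Lyapunov weights can be tuned to make $\delta_0$ small and $\eta_0$ close to $C_z^2$. However, $\eta_0>C_z^2$ always holds, and their bound blows up as $\eta_0\downarrow C_z^2$. Since $\dot z=-\eta\lambda\nabla_yg(x,z)$, the required separation between the inner and outer dynamics grows linearly in $\lambda$.

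We determine how much of this separation is needed. The analysis in [1] bounds the errors of the two trackers separately. These errors enter $\dot x$ with opposite signs, and for regular problems they cancel up to the *mismatch*

$$\chi:=\frac1\eta-\frac1\delta .$$

Table 1 lists the resulting conditions. The gain $\Gamma$, defined in (6), equals $C_z^2|\chi|+O(1/\lambda)$ for fixed speeds.

| Setting | Rate $O(1/T)$ holds if | Cycles exist if |
|---|---|---|
| Assumption 2.1 | $\eta\ge C_z^2$ | $\eta<C_z^2$ |
| Assumptions 2.1–2.2 | $\Gamma\le1$ | $\delta\ge\eta$ and $\Gamma\ge1+o(1)$ as $\lambda\to\infty$ |
| Same, $\delta=\eta=\tau/\lambda$, large $\lambda$ | $\tau>\tau_*$ | $\tau<\tau_*$ |
| Assumptions 2.1–2.3, large $\lambda$, warm start | $\chi C_z^2<1$ | $\chi C_z^2\ge1$ |

*Table 1: Summary of results. In each setting, the guarantee of [1] requires $\eta>C_z^2$.*

The last row shows that a faster tracker can be harmful. For fixed $\eta<C_z^2$ and large $\lambda$, the rate holds at $\delta=\eta$ and fails once $\delta\ge\eta C_z^2/(C_z^2-\eta)$.

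We also compare (1) with the hyper-gradient flow. For fixed stable speeds and $\lambda\to\infty$, the outer variable follows $(I-\chi J^\top J)\dot w=-\nabla F(w)$, where $J$ is the Jacobian of $y^*$.

**Related Work.** The flow and the deviation-to-residual bounds are taken from [1]. The $O(1/\lambda)$ bias of $\nabla\Phi$ is due to [2], and the smoothness of $\Phi$ uniformly in $\lambda$ to [3]. Tracking the difference $y-z$ is an idea of [4], refined by Chen, Yang, Hu and Yang [5], whose work is the closest to our upper bound. They use equal inner steps, a projection and momentum, and under mean-square smoothness their step-size ratios do not depend on $\lambda$. Parts (iii) and (iv) of Lemma 3.1 are variants of their inequalities (23) and (26). Single-loop finite-difference methods with $O(1/\varepsilon)$ complexity appear in [6, 7]. These works give sufficient step sizes for other algorithms. We treat the unmodified flow with unequal speeds and prove converses that match in the leading constant. For minimax problems, the necessary order of separation is studied in [8] and, through limit cycles, in [9]. Small-gain reasoning was applied to bilevel methods in [10], and Appendix C uses the composite Lyapunov technique of singular perturbation theory [11].

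## 2 Preliminaries

We use three levels of regularity. The first is the hypothesis of [1, Theorem 4.3].

**Assumption 2.1.** The functions $f,g$ are $C^1$. For constants $\mu,L_{gx}>0$ and $\rho,L_{fx}\ge0$:

1. $g(x,\cdot)$ is $\mu$-strongly convex and $f(x,\cdot)$ is $\rho$-weakly convex for each $x$.
2. $\nabla_xf$ and $\nabla_xg$ are Lipschitz in $y$ with constants $L_{fx}$ and $L_{gx}$.
3. $\lambda>\rho/\mu$ and $\Phi_{\inf}:=\inf\Phi>-\infty$.

The second is a subset of the conditions under which [1, Corollary 4.8] passes from $\Phi$ to $F$, with the whole space as the region of interest.

**Assumption 2.2.** The functions $f,g$ are $C^2$, and:

1. $\nabla_yf$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz in $y$ with constants $L_{fy}$, $L_{gxy}$ and $L_{gyy}$.
2. $\|\nabla_yf(x,y^*(x))\|\le G$ for all $x$.

When this assumption is in force, all constants, including $\rho$ and $L_{fx}$, are taken positive.

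The third is used only in Sections 4.3 and 4.4. It holds whenever $\nabla f$, $\nabla g$ and $\nabla^2g$ are jointly Lipschitz.

**Assumption 2.3.** For a constant $M\ge\mu$:

1. $\|\nabla^2_{xx}f\|\le M$ and $\|\nabla^2_{yy}g\|\le M$.
2. $\nabla^2_{xx}g$ is $M$-Lipschitz in $y$, and $\nabla^2_{xy}g$, $\nabla^2_{yy}g$ are $M$-Lipschitz in $x$.

**Definition 2.4 (Cycle).** Fix some of these assumptions and their constants. The parameters $(\lambda,\delta,\eta)$ *admit a cycle* if there are $f,g\in C^\infty(\mathbb R\times\mathbb R)$ satisfying those assumptions such that $\Phi(x)=mx^2/2$ for some $m>0$, and (1) has a periodic solution with $x\not\equiv0$.

Along a cycle, the time average of $\|\nabla\Phi\|^2$ has a positive limit, although $\Phi$ is strongly convex. The instance may depend on $(\lambda,\delta,\eta)$.

**Notation.** We write $\mathbb E_t$ for $\frac1T\int_0^T dt$. Upper bounds apply to every solution defined on $[0,T]$. Put $\phi=f+\lambda g$ and $y_\lambda^*(x)=\arg\min_y\phi(x,y)$, and set

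$$\mu_\lambda=\lambda\mu-\rho,\qquad C_y=\frac{L_{fx}+\lambda L_{gx}}{\mu_\lambda}\ \ge\ C_z .$$

When $f,g$ are $C^2$, the maps $y^*$ and $y_\lambda^*$ are $C^1$, with Jacobians denoted by $J$ and $J_\lambda$.

## 3 Continuous Time Framework for Two Trackers

### 3.1 Coupled Flow and Time Scale Parameters

Define the errors, residuals, deviations and gaps by

$$\begin{aligned}
p&=y-y_\lambda^*(x), & q&=z-y^*(x),\\
r_y&=\nabla_y\phi(x,y), & r_z&=\nabla_yg(x,z),\\
D_y&=\nabla_x\phi(x,y)-\nabla_x\phi(x,y_\lambda^*), & D_z&=\nabla_xg(x,z)-\nabla_xg(x,y^*),\\
H_y&=\phi(x,y)-\phi(x,y_\lambda^*), & H_z&=g(x,z)-g(x,y^*).
\end{aligned}$$

By Danskin's theorem, $A:=\nabla\Phi(x)=\nabla_x\phi(x,y_\lambda^*)-\lambda\nabla_xg(x,y^*)$. With $D:=D_y-\lambda D_z$, the flow reads

$$\dot x=-A-D,\qquad \dot y=-\delta r_y,\qquad \dot z=-\eta\lambda r_z, \tag{2}$$

and the gaps satisfy

$$\dot H_y=\langle D_y,\dot x\rangle-\delta\|r_y\|^2,\qquad \dot H_z=\langle D_z,\dot x\rangle-\eta\lambda\|r_z\|^2. \tag{3}$$

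Strong convexity gives $\mu_\lambda\|p\|\le\|r_y\|$ and $\mu\|q\|\le\|r_z\|$. Hence, as in [1],

$$\|D_y\|\le C_y\|r_y\|,\qquad \|D_z\|\le C_z\|r_z\|. \tag{4}$$

We measure the initial state by $V_0$, the value at time zero of

$$V:=\Phi(x)-\Phi_{\inf}+H_y+\lambda H_z .$$

### 3.2 A Toolkit for Cancellation and Cycles

The first lemma controls $D$ through the relative error $e:=p-q$. Put $\Delta=y_\lambda^*-y^*$ and

$$B_x=L_{fx}+\frac{\lambda L_{gxy}G}{\mu_\lambda},\qquad B_y=L_{fy}+\frac{\lambda L_{gyy}G}{\mu_\lambda},\qquad \nu=\frac{B_x+C_yB_y}{\mu_\lambda}.$$

As $\lambda\to\infty$, the constants $B_x$ and $B_y$ stay bounded, and $\nu=O(1/\lambda)$.

**Lemma 3.1.** Under Assumptions 2.1–2.2:

(i) $\|\Delta\|\le G/\mu_\lambda$, $\|J\|\le C_z$ and $\|J_\lambda-J\|\le\nu$.

(ii) $0\le F-\Phi\le G^2/(2\mu_\lambda)$ and $\|\nabla\Phi-\nabla F\|\le\nu G$.

(iii) $\|D\|\le C_y\mu_\lambda\|e\|+B_x\|q\|$.

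(iv) $\langle r_y-\lambda r_z,e\rangle\ge\mu_\lambda\|e\|^2-B_y\|q\|\,\|e\|$.

The second lemma turns an inequality between two slopes into a cycle. Informally, when $x$ moves steadily, the lag of $y$ opposes the motion with coefficient $J_\lambda^2/\delta$, and the lag of $z$ reinforces it with coefficient $J^2/\eta$.

**Lemma 3.2.** Let $f_0,g_0\in C^\infty(\mathbb R^2)$ satisfy Assumption 2.1, except possibly for the lower bound on their penalized value $\Phi_0$. Let $j=J(0)$ and $j_\lambda=J_\lambda(0)$ be the slopes for this pair, and suppose that

$$\frac{j^2}{\eta}-\frac{j_\lambda^2}{\delta}>1. \tag{5}$$

Then for each sufficiently small $m>0$ there is $\theta\in(0,1)$ such that the pair

$$f(x,y)=f_0(\theta x,y)-\Phi_0(\theta x)+\tfrac m2x^2,\qquad g(x,y)=g_0(\theta x,y)$$

has a cycle. The value of $\theta$ and the cycle can be chosen so that $V_0$ is arbitrarily small.

The passage from $(f_0,g_0)$ to $(f,g)$ preserves the constants in Assumptions 2.1–2.2. Both lemmas are proved in Appendix A.

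## 4 Main Results

Each threshold is obtained in three steps.

- **S1.** Write the outer velocity as $-\nabla\Phi-D$.
- **S2.** Add to $\Phi$ a nonnegative function of the tracking errors whose dissipation absorbs $D$.
- **S3.** Show that, beyond the threshold, some admissible instance satisfies (5).

The proofs are in Appendices B and C.

### 4.1 Bilevel Dynamics under First-Order Regularity

We first determine what the hypotheses of [1, Theorem 4.3] allow.

**Theorem 4.1.** Fix the constants of Assumption 2.1, a penalty $\lambda>\rho/\mu$, and any $\delta>0$.

(a) If $\eta\ge C_z^2$, then every instance satisfies
$$\mathbb E_t\|\nabla\Phi(x(t))\|^2\le\Bigl(1+\frac{C_y^2}{\delta}\Bigr)\frac{V_0}{T}.$$

(b) The factor $1+C_y^2/\delta$ cannot be replaced by a smaller one.

(c) If $0<\eta<C_z^2$, then $(\lambda,\delta,\eta)$ admits a cycle.

Part (a) uses the endpoint $\alpha=\beta=1$ of the Lyapunov family in [1], which is excluded there. Part (c) shows that going below $C_z^2$ requires an additional hypothesis.

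### 4.2 Bilevel Dynamics with Cancellation

Assumption 2.2 is such a hypothesis. Define

$$\Gamma:=C_yC_z\Bigl|\frac1\eta-\frac1\delta\Bigr|+\nu\Bigl(\frac{C_y}{\delta}+\frac{C_z}{\eta}\Bigr). \tag{6}$$

We split it as $\Gamma=\gamma_1+\gamma_2+\gamma_3$, where

$$\gamma_1=C_yC_z\Bigl(|\chi|+\frac{B_y}{\eta\mu_\lambda}\Bigr),\qquad \gamma_2=\frac{C_y\nu}{\delta},\qquad \gamma_3=\frac{C_zB_x}{\eta\mu_\lambda}.$$

In the Lyapunov function, the relative error takes the place of the gap $H_y$:

$$W:=\Phi+\alpha\,\frac{\mu_\lambda}{2}\|e\|^2+\beta\lambda H_z,\qquad \alpha=\frac{C_y^2}{\delta(\gamma_1+\gamma_2)},\qquad \beta=\frac{\eta(\gamma_1+\gamma_3)}{C_z^2}.$$

**Theorem 4.2.** Let Assumptions 2.1–2.2 hold. If $\Gamma\le1$, then from every initial point,

$$\mathbb E_t\|\nabla\Phi(x(t))\|^2\le(1+\Gamma)\,\frac{W(0)-\Phi_{\inf}}{T}.$$

For $\delta\ge\eta$, the number $1$ in the condition $\Gamma\le1$ is optimal. This holds uniformly in the speeds, which may therefore depend on $\lambda$.

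**Theorem 4.3.** Fix the constants of Assumptions 2.1–2.2 and any $\vartheta>1$. There is $\lambda_0$ such that every triple with $\lambda\ge\lambda_0$, $\delta\ge\eta>0$ and $\Gamma\ge\vartheta$ admits a cycle.

For equal speeds, the two theorems identify the critical constant

$$\tau_*:=\lim_{\lambda\to\infty}\lambda\nu(C_y+C_z)=\frac{2C_z}{\mu}\left[L_{fx}+\frac{L_{gxy}G}{\mu}+C_z\Bigl(L_{fy}+\frac{L_{gyy}G}{\mu}\Bigr)\right]. \tag{7}$$

**Corollary 4.4.** Let Assumptions 2.1–2.2 hold, fix $\tau>0$, and take $\delta=\eta=\tau/\lambda$. For all sufficiently large $\lambda$:

(a) If $\tau>\tau_*$ and $y(0)=z(0)$, then
$$\mathbb E_t\|\nabla F(x(t))\|^2\le\frac4T\left[F(x(0))-\inf F+\frac{G^2}{L_{fy}}+\frac{\tau H_z(0)}{2C_z^2}\right]+\frac{\tau^2G^2}{2C_z^2\lambda^2}.$$

(b) If $\tau<\tau_*$, the parameters admit a cycle.

Thus $\lambda=\Theta(\varepsilon^{-1/2})$ and $T=O(\varepsilon^{-1})$ give $\mathbb E_t\|\nabla F\|^2\le\varepsilon$ from any common initial value of the trackers, with constant inner speed $\eta\lambda$. With fixed Lyapunov weights, [1, Corollary 4.8] requires inner speed $\Omega(\varepsilon^{-1/2})$. From a fixed $z(0)\ne y^*(x(0))$, it also requires $T=\Omega(\varepsilon^{-3/2})$, because its initial energy grows like $\lambda$.

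### 4.3 The Exact Region for Fixed Speeds

Theorem 4.2 penalizes both signs of $\chi$. With a warm start, only a positive mismatch can cause failure.

**Theorem 4.5.** Fix the constants of Assumptions 2.1–2.3 and speeds $\delta,\eta>0$. The following are equivalent.

(i) $\dfrac1\eta-\dfrac1\delta<\dfrac1{C_z^2}$.

(ii) There are $K,c,\lambda_0>0$ such that, for every instance in every dimension, every $\lambda\ge\lambda_0$, and every initial point with $V_0\le c\lambda$,
$$\mathbb E_t\|\nabla\Phi(x(t))\|^2\le KV_0/T\qquad\text{for all }T>0.$$

If (i) fails, then $(\lambda,\delta,\eta)$ admits a cycle for every $\lambda>\rho/\mu$.

Since $H_y+\lambda H_z=O(\lambda\|(p,q)\|^2)$, the condition $V_0\le c\lambda$ allows initial tracking errors of a fixed size, independent of $\lambda$. It cannot be dropped in general.

**Proposition 4.6.** Suppose that $\delta<\eta$ and $C_z^2(\eta-\delta)>(\delta+\eta)(\sqrt\delta+\sqrt\eta)^2$. There is a single instance satisfying Assumptions 2.1–2.3, for some $M$, with the following property. For every large $\lambda$, some solution of (1) has $\|\nabla\Phi(x(t))\|=\|\nabla F(x(t))\|=1$ for all $t\ge0$.

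### 4.4 Trajectories

**Theorem 4.7.** Let Assumptions 2.1–2.3 hold and let $\chi C_z^2<1$. Fix $T,\bar V>0$, and let $w$ solve

$$\bigl(I-\chi J(w)^\top J(w)\bigr)\dot w=-\nabla F(w),\qquad w(0)=x(0).$$

There is $K'$, independent of $\lambda$, such that for all large $\lambda$ and all initial points with $V_0\le\bar V$,

$$\sup_{t\le T}\|x(t)-w(t)\|\le K'\bigl(\|p(0)\|+\|q(0)\|+1/\lambda\bigr).$$

The right side tends to zero, since $V_0\le\bar V$ forces $\|p(0)\|+\|q(0)\|=O(\lambda^{-1/2})$. If the trackers start within $O(\varepsilon)$ of their targets, then any fixed $\delta=\eta$ and $\lambda=\Theta(1/\varepsilon)$ approximate the ideal hyper-gradient flow to accuracy $O(\varepsilon)$. For this accuracy, [1, Corollary G.2] takes both speeds of order $\varepsilon^{-2}$.

## 5 Conclusion

Under first-order regularity alone, the exact threshold for the lifted penalty flow is $\eta=C_z^2$. For regular problems, the mismatch $1/\eta-1/\delta$ governs both stability and the limiting trajectory, and equal speeds lower the threshold to $\tau_*/\lambda$.

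One boundary remains open, namely that for arbitrary initial points when $\delta<\eta<C_z^2$. For large $\lambda$, Theorems 4.1 and 4.2 give the rate there if $C_z^2\min\{1/\eta,|\chi|\}<1$. Proposition 4.6 gives failure if this quantity is at least $9$ (Appendix C.3). All results concern the flow, and we make no claim about discrete oracle complexity.

## A Auxiliary Lemmas

### A.1 Proof of Lemma 3.1

Fix $x$ and omit it from the notation. The function $\phi$ is $\mu_\lambda$-strongly convex, and $\nabla_y\phi(y^*)=\nabla_yf(y^*)$ has norm at most $G$. Hence $\|\Delta\|\le G/\mu_\lambda$ and

$$0\le F-\Phi=\phi(y^*)-\phi(y_\lambda^*)\le G^2/(2\mu_\lambda).$$

The bound on $\Delta$ gives, for every $u$ and every $s\in[0,1]$,

$$\|\nabla^2_{xy}\phi(u+s\Delta)-\lambda\nabla^2_{xy}g(u)\|\le B_x,\qquad \|\nabla^2_{yy}\phi(u+s\Delta)-\lambda\nabla^2_{yy}g(u)\|\le B_y. \tag{8}$$

Differentiating the two optimality conditions yields

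$$[\nabla^2_{xy}g+J^\top\nabla^2_{yy}g](y^*)=0,\qquad [\nabla^2_{xy}\phi+J_\lambda^\top\nabla^2_{yy}\phi](y_\lambda^*)=0. \tag{9}$$

The first identity gives $\|J\|\le C_z$. Put $X(s)=[\nabla^2_{xy}\phi+J^\top\nabla^2_{yy}\phi](y^*+s\Delta)$. Subtracting $\lambda$ times the first identity and using (8), we get

$$\|X(s)\|\le B_x+C_zB_y\le\mu_\lambda\nu .$$

By the second identity, $X(1)=(J-J_\lambda)^\top\nabla^2_{yy}\phi(y_\lambda^*)$. Hence $\|J-J_\lambda\|\le\nu$, which completes (i).

Since $\nabla F=\nabla_xf(y^*)+J^\top\nabla_y\phi(y^*)$ and $\nabla_y\phi(y^*_\lambda)=0$,

$$\nabla\Phi-\nabla F=[\nabla_x\phi+J^\top\nabla_y\phi](y_\lambda^*)-[\nabla_x\phi+J^\top\nabla_y\phi](y^*)=\int_0^1X(s)\Delta\,ds .$$

The norm of the integral is at most $\nu G$, which completes (ii).

For $\bullet\in\{x,y\}$, put $\Psi_\bullet(u)=\nabla_\bullet\phi(u+\Delta)-\lambda\nabla_\bullet g(u)$. By (8), $\Psi_\bullet$ is $B_\bullet$-Lipschitz. Also $\Psi_y(y^*)=0$. Therefore

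$$\begin{aligned}
D&=[\nabla_x\phi(y)-\nabla_x\phi(z+\Delta)]+[\Psi_x(z)-\Psi_x(y^*)],\\
r_y-\lambda r_z&=[\nabla_y\phi(y)-\nabla_y\phi(z+\Delta)]+[\Psi_y(z)-\Psi_y(y^*)].
\end{aligned}$$

Here $y-(z+\Delta)=e$ and $z-y^*=q$. Part (iii) follows because $\nabla_x\phi$ is $C_y\mu_\lambda$-Lipschitz in $y$. Part (iv) follows because $\nabla_y\phi$ is $\mu_\lambda$-strongly monotone. ∎

### A.2 Proof of Lemma 3.2

We use the existence part of the Hopf bifurcation theorem [12].

> Let $\dot u=X(u,k)$ be a smooth family with $X(u_*,k)=0$ for $k$ near $k_*$. Suppose that the linearization at $u_*$ has simple eigenvalues $\sigma(k)\pm i\omega(k)$ with $\sigma(k_*)=0$, $\omega(k_*)>0$ and $\sigma'(k_*)\ne0$. Suppose that its other eigenvalues at $k_*$ have negative real parts. Then there are nonconstant periodic orbits arbitrarily close to $u_*$, at parameter values arbitrarily close to $k_*$.

We verify the hypotheses through the Hurwitz determinant, as in [13].

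The modified pair has $\Phi=mx^2/2$. The point $u_*=(0,y_\lambda^*(0),y^*(0))$ is an equilibrium and does not depend on $\theta$. Define the positive numbers

$$m_y=\partial_{yy}\phi(0,y_\lambda^*(0)),\qquad m_z=\lambda\,\partial_{yy}g(0,y^*(0)),\qquad a=\delta m_y,\qquad b=\eta m_z .$$

By (2) and (9), the linearization in the coordinates $(x,p,q)$ is

$$\dot x=-mx+\theta j_\lambda m_yp-\theta jm_zq,\qquad \dot p=-ap-\theta j_\lambda\dot x,\qquad \dot q=-bq-\theta j\dot x .$$

With $k=\theta^2$, its characteristic polynomial is

$$(s+m)(s+a)(s+b)+ks\bigl[j_\lambda^2m_y(s+b)-j^2m_z(s+a)\bigr]=:s^3+c_2s^2+c_1s+c_0 .$$

Here $c_0=mab$, the coefficient $c_2$ is affine in $k$, and

$$c_1(k)=m(a+b)+ab\bigl[1-k\,(j^2/\eta-j_\lambda^2/\delta)\bigr].$$

By (5), for small $m$ the decreasing function $c_1$ vanishes at some $k_1\in(0,1)$. The polynomial $\mathcal H(k)=c_1c_2-c_0$ has degree at most two and satisfies

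$$\mathcal H(0)=(m+a)(m+b)(a+b)>0,\qquad \mathcal H(k_1)=-c_0<0 .$$

It therefore has a simple zero $k_*\in(0,k_1)$. At $k_*$ we have $c_1>0$ and $c_2=c_0/c_1>0$, and the characteristic polynomial is $(s+c_2)(s^2+c_1)$.

Near $k_*$, the roots are smooth functions $-r(k)$ and $\sigma(k)\pm i\omega(k)$. Vieta's formulas give

$$\mathcal H=-2\sigma\bigl((\sigma-r)^2+\omega^2\bigr).$$

The zero of $\mathcal H$ is simple, so $\sigma'(k_*)\ne0$. The Hopf theorem now gives nonconstant periodic orbits arbitrarily near $u_*$, where $V=0$. On such an orbit $x\not\equiv0$. Otherwise $y$ and $z$ would be periodic solutions of scalar autonomous equations, and hence constant. ∎

### A.3 A Cutoff That Preserves Derivative Bounds

**Lemma A.1.** For $h\in(0,1)$ there is a smooth $\psi_h:\mathbb R^2\to[0,1]$ that equals $1$ near the origin, vanishes for $\|u\|\ge h$, and has the following property. Let $\pi$ be a fixed homogeneous polynomial of degree $n\le3$. Uniformly on $\mathbb R^2$,

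$$\partial^\gamma(\psi_h\pi)=\psi_h\,\partial^\gamma\pi+O(h)\quad\text{if }|\gamma|=n,\qquad \partial^\gamma(\psi_h\pi)=O(h)\quad\text{if }|\gamma|<n .$$

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Put $\psi_h(u)=\psi(h\log(\|u\|/h))$ and $\psi_h(0)=1$. The derivatives of $\psi_h$ of order $k\in\{1,2,3\}$ are $O(h\|u\|^{-k})$. Those of $\pi$ of order $l\le n$ are $O(\|u\|^{n-l})$. Apply the Leibniz rule on $\|u\|\le h$. ∎

## B Bilevel Thresholds

### B.1 Proof of Theorem 4.1

**(a)** By (2), (3), (4) and $\eta\ge C_z^2$,

$$\begin{aligned}
\dot V&=\langle A+D_y+\lambda D_z,\,-(A+D_y)+\lambda D_z\rangle-\delta\|r_y\|^2-\eta\lambda^2\|r_z\|^2\\
&=-\|A+D_y\|^2-\delta\|r_y\|^2+\lambda^2\bigl(\|D_z\|^2-\eta\|r_z\|^2\bigr)\\
&\le-\|A+D_y\|^2-\delta\|r_y\|^2 .
\end{aligned} \tag{10}$$

Since $\|A\|\le\|A+D_y\|+C_y\|r_y\|$, Cauchy–Schwarz gives $\|A\|^2\le-(1+C_y^2/\delta)\dot V$. Integrate and use $V\ge0$.

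**(b)** Take $\mu'>\mu$ and $0<L'<L_{gx}$, and put

$$g=\tfrac{\mu'}2(y-1)^2-L'\psi_h\,xy,\qquad f=\lambda\mu'y-\tfrac\rho2y^2-L_{fx}xy+\varphi(x).$$

Choose $\varphi$ so that $\Phi=mx^2/2$. By Lemma A.1, Assumption 2.1 holds for small $h$. We have $y^*\equiv1$. Near $x=0$ we have $y_\lambda^*=j_\lambda x$, where

$$m_y=\lambda\mu'-\rho,\qquad j_\lambda=(L_{fx}+\lambda L')/m_y .$$

Start with $p=q=0$ and a small $x(0)\ne0$. Then $z\equiv1$. Since $V$ does not increase, $(x,y)$ stays in the neighborhood of the origin where $\psi_h=1$. There

$$\dot x=-mx+j_\lambda m_yp,\qquad \dot y=-\delta m_yp .$$

This is a scaled gradient flow of a positive definite quadratic, so it converges to zero.

Put $n=1+j_\lambda^2/\delta$ and $s=x+j_\lambda y/\delta=nx+j_\lambda p/\delta$. Then $\dot s=-mx=-A$. Integrating the derivative of $ms^2/2$ gives

$$n^2V_0=n\int_0^\infty A^2\,dt+\frac{mj_\lambda}{\delta}\int_0^\infty Ap\,dt .$$

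By (a) and (10), $\int A^2\le(1+C_y^2/\delta)V_0$ and $\int p^2\le V_0/(\delta m_y^2)$. The last term is therefore $O(m)V_0$, so $V_0^{-1}\int_0^\infty A^2\to n$ as $m\to0$. Finally, $j_\lambda\to C_y$ as $(\mu',L')\to(\mu,L_{gx})$.

**(c)** Choose $\mu',L'$ as above with $(L'/\mu')^2>\eta$, and put

$$g_0=\tfrac{\mu'}2y^2-L'\psi_h\,xy,\qquad f_0=-\lambda\mu'y .$$

For small $h$, this pair has the required constants by Lemma A.1. It satisfies $y^*(0)=0$, $j=L'/\mu'$ and $y_\lambda^*\equiv1$. Thus $j_\lambda=0$ and (5) holds. Apply Lemma 3.2. ∎

### B.2 Proof of Theorem 4.2

**[S1: the net deviation.]** Put

$$v=\|\dot x\|,\qquad R=\frac{\eta\lambda}{C_z}\|r_z\|,\qquad \Omega=C_y\mu_\lambda\|e\| .$$

Then $\|q\|\le\|r_z\|/\mu\le C_zR/(\eta\mu_\lambda)$. Lemma 3.1(iii) gives $\|D\|\le\Omega+\gamma_3R$. By Cauchy–Schwarz,

$$\frac{\|D\|^2}{\Gamma}\le\frac{\Omega^2}{\gamma_1+\gamma_2}+\gamma_3R^2. \tag{11}$$

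**[S2: absorption.]** By (3) and (4),

$$\beta\lambda\dot H_z\le(\gamma_1+\gamma_3)(Rv-R^2)\le\frac{\gamma_1+\gamma_3}{2}(v^2-R^2). \tag{12}$$

The relative error satisfies

$$\dot e=-\delta(r_y-\lambda r_z)+(\eta-\delta)\lambda r_z-(J_\lambda-J)\dot x .$$

Parts (i) and (iv) of Lemma 3.1 give

$$\begin{aligned}
\frac{d}{dt}\frac{\mu_\lambda}2\|e\|^2
&\le\mu_\lambda\|e\|\bigl(-\delta\mu_\lambda\|e\|+\delta B_y\|q\|+|\eta-\delta|\lambda\|r_z\|+\nu v\bigr)\\
&\le\frac{\delta}{C_y^2}\,\Omega\,(-\Omega+\gamma_1R+\gamma_2v).
\end{aligned}$$

Now use $\Omega(X-\Omega)\le(X^2-\Omega^2)/2$ and $(\gamma_1R+\gamma_2v)^2\le(\gamma_1+\gamma_2)(\gamma_1R^2+\gamma_2v^2)$. This yields

$$\alpha\frac{d}{dt}\frac{\mu_\lambda}2\|e\|^2\le\frac12\Bigl(\gamma_1R^2+\gamma_2v^2-\frac{\Omega^2}{\gamma_1+\gamma_2}\Bigr). \tag{13}$$

Add (12), (13) and $\dot\Phi=\langle A,\dot x\rangle$. Using (11) and $D=-(A+\dot x)$, we obtain

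$$\begin{aligned}
\dot W&\le\langle A,\dot x\rangle+\frac\Gamma2\|\dot x\|^2-\frac1{2\Gamma}\|A+\dot x\|^2\\
&=-\frac{\|A\|^2}{1+\Gamma}-\frac{1-\Gamma^2}{2\Gamma}\Bigl\|\dot x+\frac{A}{1+\Gamma}\Bigr\|^2 .
\end{aligned}$$

For $\Gamma\le1$, the last term is nonpositive. Integrate and use $W\ge\Phi_{\inf}$. ∎

### B.3 Proof of Theorem 4.3

**[S3: an instance that nearly attains every constant.]** Fix $s\in(0,1)$. Put $\mu'=\mu/s$, and let a prime on $G$ or on a Lipschitz constant denote multiplication by $s$. Define

$$\begin{aligned}
g_0&=\tfrac{\mu'}2y^2-L'_{gx}xy+\psi_h\cdot\bigl(\tfrac12L'_{gxy}xy^2+\tfrac16L'_{gyy}y^3\bigr),\\
f_0&=-G'y+\psi_h\cdot\bigl(L'_{fx}xy+\tfrac12L'_{fy}y^2\bigr).
\end{aligned}$$

By Lemma A.1, the following bounds hold on $\mathbb R^2$ up to errors $O(h)$:

$$\begin{gathered}
\partial_{yy}g_0\ge\mu',\qquad |\partial_{xy}g_0|\le L'_{gx},\qquad |\partial_{xyy}g_0|\le L'_{gxy},\qquad |\partial_{yyy}g_0|\le L'_{gyy},\\
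|\partial_yf_0|\le G',\qquad |\partial_{xy}f_0|\le L'_{fx},\qquad 0\le\partial_{yy}f_0\le L'_{fy}.
\end{gathered}$$

Fix $h$, independently of $\lambda$, so small that the derivative bounds of Assumptions 2.1–2.2 hold with the unprimed constants.

We have $y^*(0)=0$ and $j=L'_{gx}/\mu'$. The point $\Delta=y_\lambda^*(0)$ satisfies $|\Delta|\le G/\mu_\lambda$. So for large $\lambda$ we have $\psi_h=1$ near $(0,\Delta)$, and

$$-G'+L'_{fy}\Delta+\lambda\bigl(\mu'\Delta+\tfrac12L'_{gyy}\Delta^2\bigr)=0 .$$

Hence $\lambda\Delta\to G'/\mu'$. By (9),

$$j-j_\lambda=\frac{L'_{fx}+\lambda\Delta L'_{gxy}+j\,(L'_{fy}+\lambda\Delta L'_{gyy})}{\lambda\mu'+L'_{fy}+\lambda\Delta L'_{gyy}} .$$

Thus $\lambda(j^2-j_\lambda^2)\to\tau_*'$, the value of (7) at the primed constants.

Take $s$ so close to $1$ that $\vartheta j^2>C_z^2$ and $\vartheta\tau_*'>\tau_*$. Recall that $C_y\to C_z$, $\nu\to0$ and $\lambda\nu(C_y+C_z)\to\tau_*$. So there is $\lambda_0$, independent of the speeds, such that for $\lambda\ge\lambda_0$,

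$$\vartheta j^2>C_z(C_y+\nu),\qquad \vartheta(j^2-j_\lambda^2)>\nu(C_y+C_z).$$

If $\delta\ge\eta$, then $\chi\ge0$, and

$$\frac{j^2}\eta-\frac{j_\lambda^2}\delta=j^2\chi+\frac{j^2-j_\lambda^2}{\delta}>\frac1\vartheta\Bigl[C_z(C_y+\nu)\chi+\frac{\nu(C_y+C_z)}\delta\Bigr]=\frac\Gamma\vartheta\ge1 .$$

Lemma 3.2 applies. ∎

### B.4 Proof of Corollary 4.4

Here $\Gamma=\lambda\nu(C_y+C_z)/\tau\to\tau_*/\tau$. Part (b) follows from Theorem 4.3.

For (a), take $\lambda$ so large that $\Gamma\le1$ and $\mu_\lambda\ge L_{fy}$. Then

$$\lambda\nu\le\frac{\tau}{2C_z},\qquad \beta=\frac{\nu}{C_z},\qquad \alpha\le\frac{C_y}{\nu}\le\frac{\mu_\lambda}{L_{fy}} .$$

Since $y(0)=z(0)$, we have $e(0)=-\Delta$. Parts (i) and (ii) of Lemma 3.1 give

$$W(0)-\Phi_{\inf}\le F(x(0))-\inf F+\frac{G^2}{2\mu_\lambda}+\frac{G^2}{2L_{fy}}+\frac{\tau H_z(0)}{2C_z^2}.$$

Combine this with Theorem 4.2 and $\|\nabla F\|^2\le2\|\nabla\Phi\|^2+2\nu^2G^2$. ∎

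## C Fixed Speeds and Trajectories

### C.1 Proof of Theorem 4.5

**Necessity.** Suppose that $\chi C_z^2\ge1$. Take

$$g_0=\tfrac\mu2(y-C_zx)^2,\qquad f_0=\ell\sqrt{1+y^2},\qquad \ell=\min\{G,L_{fy},M/C_z^2\}.$$

Then $j=C_z$ and $j_\lambda=C_z\lambda\mu/(\lambda\mu+\ell)<C_z$, so (5) holds. With $f_0''$ evaluated at $y_\lambda^*$,

$$\Phi_0''=\frac{C_z^2\lambda\mu f_0''}{\lambda\mu+f_0''}\in[0,M].$$

For $m\le M$, the pair produced by Lemma 3.2 therefore satisfies all three assumptions. Its cycle can be chosen with $V_0$ arbitrarily small, so (ii) fails.

**Sufficiency.** Assume that $\chi C_z^2<1$ and $\lambda\ge\max\{1,2\rho/\mu\}$. Below, $K$ and the constants in $O(\cdot)$ depend only on $\delta$, $\eta$ and the constants of the assumptions. The value of $K$ may change from line to line. In particular, $C_y,B_x,B_y,\lambda\nu\le K$.

*Step 1: uniform regularity.* Put $Q(x)=\nabla^2_{yy}g(x,y^*(x))$ and $N=I-\chi J^\top J$. The spectra of $Q$, $N$ and $I-\chi JJ^\top$ lie in $[1/K,K]$. By Assumptions 2.2–2.3 and (9), the maps $Q$, $Q^{-1}$, $J$ and $N^{-1}$ are bounded and $K$-Lipschitz.

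As in [3], differentiating $\nabla\Phi$ gives

$$\begin{aligned}
\nabla^2\Phi={}&[\nabla^2_{xx}\phi(y_\lambda^*)-\lambda\nabla^2_{xx}g(y^*)]+[\nabla^2_{xy}\phi(y_\lambda^*)-\lambda\nabla^2_{xy}g(y^*)]J_\lambda\\
&+\lambda\nabla^2_{xy}g(y^*)(J_\lambda-J).
\end{aligned}$$

Its norm is at most $M+\lambda MG/\mu_\lambda+B_x(C_z+\nu)+\lambda\nu L_{gx}\le K$. Consequently,

$$\|A\|^2\le K(\Phi-\Phi_{\inf}). \tag{14}$$

*Step 2: the fast linear system.* For $\xi=(p,q)$ and $u\in\mathbb R^{d_x}$, define

$$\mathcal C\xi=J^\top Q(p-q),\qquad \mathcal Bu=(Ju,Ju),\qquad \mathcal M\xi=-(\delta Qp,\eta Qq)-\mathcal B\mathcal C\xi .$$

We claim that there is a $K$-Lipschitz symmetric matrix $P(x)$ with

$$K^{-1}I\preceq P\preceq KI,\qquad \mathcal M^\top P+P\mathcal M\preceq-I. \tag{15}$$

Freeze $x$ and consider $\xi'=\mathcal M\xi$. The difference $e=p-q$ satisfies $e'=Q(\eta q-\delta p)$. Differentiating again gives the damped oscillator

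$$e''+\Lambda e'+\Sigma e=0,\qquad \Lambda=(\delta+\eta)Q,\qquad \Sigma=\delta\eta\,Q(I-\chi JJ^\top)Q\succeq K^{-1}I .$$

With $k_0=1/((\delta+\eta)\mu)$, put

$$\Pi=k_0\bigl(\|e'\|^2+\langle e,\Sigma e\rangle\bigr)+2\langle e,e'\rangle+\langle e,\Lambda e\rangle .$$

Since $k_0\Lambda\succeq I$, we have $\Pi\ge k_0\langle e,\Sigma e\rangle$ and

$$\Pi'=-2k_0\langle e',\Lambda e'\rangle+2\|e'\|^2-2\langle e,\Sigma e\rangle\le-2\langle e,\Sigma e\rangle .$$

Also $q'=-\eta Qq-JJ^\top Qe$, so $(\|q\|^2)'\le-\eta\mu\|q\|^2+K\|e\|^2$.

Substitute $e'=Q(\eta q-\delta p)$ into $\Pi$, and define $P$ by $\langle\xi,P\xi\rangle=k_1(k_2\Pi+\|q\|^2)$. Choosing first $k_2$ and then $k_1$ large gives (15). The blocks of $P$ are fixed polynomials in $Q$, $J$ and $J^\top$, so $P$ is Lipschitz.

*Step 3: removing the steady lag.* Return to the nonlinear flow. By (8), (9) and the Lipschitz continuity of $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ in $y$,

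$$\begin{aligned}
r_y&=\lambda Qp+O(\|p\|+\lambda\|p\|^2), & r_z&=Qq+O(\|q\|^2),\\
D_y&=-\lambda J^\top Qp+O(\|p\|+\lambda\|p\|^2), & D_z&=-J^\top Qq+O(\|q\|^2).
\end{aligned}$$

Define $Su=(\delta^{-1}Q^{-1}JN^{-1}u,\ \eta^{-1}Q^{-1}JN^{-1}u)$. The map $x\mapsto S(x)$ is bounded and Lipschitz, and substitution gives

$$\mathcal CS=I-N^{-1},\qquad \mathcal MS=-\mathcal B .$$

Put

$$\zeta=\lambda\xi-SA,\qquad \sigma=\|A\|+\|\zeta\|,\qquad s=(1+\sigma)/\lambda .$$

Then $\lambda\|\xi\|\le K\sigma$. It follows that $\|\xi\|+\lambda\|\xi\|^2\le Ks\sigma$ and $\|\dot x\|\le\|A\|+K\lambda\|\xi\|\le K\sigma$. By (2),

$$\dot x=-A+\lambda\mathcal C\xi+O(s\sigma)=-N^{-1}A+\mathcal C\zeta+O(s\sigma). \tag{16}$$

Next, $\dot p=-\delta r_y-J_\lambda\dot x$ and $\dot q=-\eta\lambda r_z-J\dot x$. Since $\|J_\lambda-J\|\le K/\lambda$,

$$\dot\xi=\lambda\mathcal M\xi+\mathcal BA+O(s\sigma)=\mathcal M\zeta+O(s\sigma).$$

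For almost every $t$, Step 1 gives $\|\frac{d}{dt}(SA)\|\le K(1+\|A\|)\|\dot x\|\le K\lambda s\sigma$. Therefore $\dot\zeta/\lambda=\mathcal M\zeta+O(s\sigma)$.

Let $Z=\langle\zeta,P(x)\zeta\rangle$, which is locally Lipschitz in $t$. By (15) and $\|\dot P\|\le K\sigma\le K\lambda s$,

$$\dot Z/\lambda\le-\|\zeta\|^2+Ks\sigma\|\zeta\|\qquad\text{for a.e. }t. \tag{17}$$

*Step 4: absorption.* Let $c_0=1/(1+|\chi|C_z^2)$, so that $N^{-1}\succeq c_0I$. By (16) and Young's inequality, there is a constant $K_1$ with

$$\dot\Phi\le-\tfrac{c_0}2\|A\|^2+K_1\|\zeta\|^2+Ks\sigma^2 .$$

Put $U=\Phi-\Phi_{\inf}+(K_1+c_0/2)Z/\lambda$. By (17),

$$\dot U\le-(c_0/4-Ks)\,\sigma^2 .$$

By (14) and (15), $\sigma^2\le K\lambda U$, so $s\le1/\lambda+K\sqrt{U/\lambda}$. Hence there are $c_1,\lambda_0>0$ such that

$$\dot U\le-\tfrac{c_0}8\sigma^2\qquad\text{whenever }\lambda\ge\lambda_0\text{ and }U\le c_1\lambda .$$

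Strong convexity gives $\lambda\|\xi\|^2\le K(H_y+\lambda H_z)$. Together with (14), this shows that $U(0)\le KV_0$.

If $V_0\le c\lambda$ with $c$ small, then $U(0)<c_1\lambda$. By continuity, $U$ never reaches $c_1\lambda$ and is nonincreasing. Integration gives $\int_0^T\|A\|^2dt\le8U(0)/c_0\le KV_0$. ∎

### C.2 Proof of Theorem 4.7

Keep the notation of Appendix C.1, and let $K'$ denote constants that may also depend on $T$ and $\bar V$. For large $\lambda$, Step 4 gives $U\le K\bar V$ at all times. Thus $\|A\|\le K'$ and $s\le K'\lambda^{-1/2}$, so

$$s\sigma=s\|\zeta\|+\frac{(1+\sigma)\|A\|}{\lambda}\le K'\bigl(\lambda^{-1/2}\|\zeta\|+\lambda^{-1}\bigr).$$

For large $\lambda$, (17) and Young's inequality give $\dot Z\le-\lambda Z/K'+K'/\lambda$. Hence

$$\|\zeta(t)\|\le K'\bigl(\|\zeta(0)\|\exp(-\lambda t/K')+\lambda^{-1}\bigr).$$

Since $\|\zeta(0)\|\le\lambda\|\xi(0)\|+K'$, we obtain

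$$\int_0^T\|\zeta\|\,dt\le K'\bigl(\|\xi(0)\|+\lambda^{-1}\bigr).$$

By (16) and Lemma 3.1(ii),

$$\|\dot x+N(x)^{-1}\nabla F(x)\|\le K'(\|\zeta\|+\lambda^{-1}).$$

The map $\nabla F$ is $K$-Lipschitz, because it is the uniform limit of $\nabla\Phi$ as $\lambda\to\infty$. Also $\|\nabla F(x(t))\|\le K'$, and $N^{-1}$ is bounded and Lipschitz. Therefore $w$ exists on $[0,T]$, and

$$\|\dot x-\dot w\|\le K'\bigl(\|x-w\|+\|\zeta\|+\lambda^{-1}\bigr).$$

Grönwall's inequality completes the proof. ∎

### C.3 Proof of Proposition 4.6

Let $x\in\mathbb R$ and $y\in\mathbb C\cong\mathbb R^2$, and put $g=\frac\mu2|y-C_ze^{ix}|^2$. Let $f=f(x)$ be smooth and bounded below, with bounded second derivative and with $f'=1$ on $[0,\infty)$. All three assumptions hold, and $\Phi=F=f$.

For $\omega>0$, put

$$x=\lambda\mu\omega t,\qquad y=\frac{\delta C_ze^{ix}}{\delta+i\omega},\qquad z=\frac{\eta C_ze^{ix}}{\eta+i\omega}.$$

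These functions satisfy the two inner equations of (1). Moreover,

$$\partial_xg(x,y)=\frac{\mu\omega C_z^2\,\delta}{\delta^2+\omega^2},\qquad \partial_xg(x,z)=\frac{\mu\omega C_z^2\,\eta}{\eta^2+\omega^2}.$$

The outer equation therefore reduces to

$$\lambda\mu\omega\bigl(C_z^2\,\Xi(\omega)-1\bigr)=1,\qquad \Xi(\omega)=\frac{(\eta-\delta)(\omega^2-\delta\eta)}{(\omega^2+\delta^2)(\omega^2+\eta^2)}. \tag{18}$$

At $\omega_1^2=\delta\eta+(\delta+\eta)\sqrt{\delta\eta}$, we have

$$\Xi(\omega_1)=\frac{\eta-\delta}{(\delta+\eta)(\sqrt\delta+\sqrt\eta)^2}>\frac1{C_z^2}.$$

The left side of the first equation in (18) vanishes at $\omega=0$ and exceeds $1$ at $\omega_1$ for large $\lambda$. So the equation has a positive root. Along the corresponding solution, $x$ increases forever and $F'(x(t))=1$. ∎

To obtain the factor $9$ in Section 5, put $r=\delta/\eta\in(0,1)$. Then

$$\frac{\min\{1/\eta,|\chi|\}}{\Xi(\omega_1)}=\frac{(1+r)(1+\sqrt r)^2}{\max\{r,1-r\}}.$$

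The right side increases on $(0,\frac12]$ and decreases on $[\frac12,1)$. Its maximum is $3(1+2^{-1/2})^2<9$.
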